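# POLYNOMIAL DEGREE AS A LOWER BOUND ON THE COMMUNICATION NEEDED TO ESTIMATE COVARIANCE MATRIX DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distance $\frac1p\sum_i f(\lambda_i(C_1^{-1}C_2))$ between $p\times p$ covariance matrices can be estimated by replacing $f$ with a polynomial. When the matrices are held at two sites, a polynomial of degree $N$ in $t$ and $1/t$ costs $O(pN\log p)$ bits of communication. We prove that every randomized method, with any number of rounds, needs $\Omega(p\min\{N,p/\log p\})$ bits to reach accuracy $\epsilon$, where $N$ is the least degree approximating $f$ within $30\epsilon$. This holds for $|f|\le1$ with $f(t)=f(1/t)$, polynomially bounded condition numbers and Lipschitz constant, $\epsilon\gtrsim p^{-1/2}$ and $N\gtrsim\log p$. For condition numbers of $p^8$, even a constant-factor approximation of the Fisher or Bhattacharyya distance needs $\Omega(p^2)$ bits. For matrices of norm at most one and $p^{-1/2}\lesssim\epsilon\lesssim1/\log p$, the normalized squared Wasserstein distance costs $p/\epsilon$ bits up to a logarithmic factor.

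***Index Terms*—** Covariance Matrix, Polynomial Approximation, Communication Complexity, Random Matrix Theory

## 1. INTRODUCTION

Most usual distances between covariance matrices are averages of a function $f$ over the spectrum of $C_1^{-1}C_2$ or $C_1C_2$. Their random matrix estimators [2] require more samples than dimensions when $f$ is singular at zero. Tiomoko and Couillet [1] relax this requirement by substituting a polynomial for $f$. They note that this works poorly for functions such as $\log^2$, which vary quickly near zero. They suggest other approximating families and, for the problem of inverses, random projections and regularization.

This raises the question of whether a high degree is a defect of the method or a property of the distance. We answer it for a resource that every method uses: the number of bits that must pass between the holders of the two data sets. This model covers random projections, quantized features and adaptive iterations, with no restriction on local computation.

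For symmetric $f$, polynomially conditioned matrices, accuracies down to order $p^{-1/2}$ and degrees between order $\log p$ and $p/\log p$, we show that each unit of degree costs order $p$ bits. In this range no other approximating family improves on polynomials by more than a logarithmic factor in cost and a constant factor in accuracy. The lower bounds hold for all sample sizes. The matching upper bounds are for sites that know their own matrices.

Section 2 gives the model and the earlier results. Section 3 proves the lower bounds. Section 4 applies them to the usual distances and to dimensionality reduction.

## 2. PRELIMINARIES

### 2.1. Model and Assumption

Site $a\in\{1,2\}$ holds $C_a\in\mathbb R^{p\times p}$. The sites share random coins and exchange at most $s$ bits in total, using measurable rules and any number of rounds. One site then outputs an estimate $\hat D$ of
$$D(C_1,C_2;f)=\frac1p\sum_{i=1}^p f\big(\lambda_i(C_1^{-1}C_2)\big).$$
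A site that knows $C_a$ can generate samples with that covariance. Lower bounds in this model therefore apply to sites holding $n_1,n_2$ samples, for any $n_1,n_2$.

Throughout, $p$ exceeds an absolute constant. The letters $c$ and $M$ denote small and large positive absolute constants, which may change from line to line.

**Assumption 1** (Conditioning and Symmetry). *For some $2\le\kappa\le p^8$, we have $\kappa^{-1/2}I\preceq C_a\preceq\kappa^{1/2}I$. On $[1/\kappa,\kappa]$, the real function $f$ is $p^9$-Lipschitz, $|f|\le1$ and $f(t)=f(1/t)$.*

The last condition says that $D$ is symmetric in $C_1,C_2$. After division by $\log^2\kappa$, the assumption holds for the squared Fisher distance and the Bhattacharyya distance, given by
$$f_{\rm F}(t)=\log^2t,\qquad f_{\rm B}(t)=\tfrac14\log\frac{t+t^{-1}+2}{4}.$$

Let $S_\epsilon(f)$ be the least $s$ for which some protocol achieves $|\hat D-D|\le\epsilon$ with probability at least $2/3$ on every admissible pair. Set
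$$\mathcal E_N(f)=\min_{(b_k)}\ \max_{1/\kappa\le t\le\kappa}\Big|f(t)-\sum_{|k|\le N}b_kt^k\Big|,\qquad N_\epsilon(f)=\min\{N:\mathcal E_N(f)\le\epsilon\}.$$
Negative powers are allowed because each site can invert its own matrix.

### 2.2. Previous Results

The following upper bound is the stochastic Chebyshev method [3], run across two sites.

**Theorem 1.** *Under Assumption 1, for $M/\sqrt p\le\epsilon\le1$,*
$$S_\epsilon(f)\le Mp\min\{N_{\epsilon/2}(f),p\}\log p.$$

*Proof.* Sending $C_1$ with $M\log p$ bits per entry suffices, so assume $N=N_{\epsilon/2}(f)\le p$. Let $Y=C_1^{-1/2}C_2C_1^{-1/2}$, and let $H$ be the image of $Y+Y^{-1}$ under the affine map from $[2,\kappa+\kappa^{-1}]$ to $[-1,1]$. Symmetrizing the best approximant gives a polynomial $q$ of degree at most $N$, bounded by $2$ on $[-1,1]$, with $|\frac1p\operatorname{tr}q(H)-D|\le\epsilon/2$.

For $u$ uniform on $\{\pm p^{-1/2}\}^p$, the variable $u^{\sf T}q(H)u$ has mean $\frac1p\operatorname{tr}q(H)$ and variance at most $8/p$. Site 1 evaluates it by the Chebyshev recurrence. Each product with $H$ takes four transmitted vectors, and $M\log p$ bits per entry make its error at most $p^{-10}$. Errors propagate through Chebyshev polynomials of the second kind, which are bounded by $N+1$. The total rounding error is thus $O(N^3p^{-10})\le\epsilon/4$. Chebyshev's inequality concludes. □

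Converses are known for restricted algorithms. Lower bounds for matrix-vector queries appear in [4], and [5] expresses such bounds for spectral sums through polynomial inapproximability. The latter is the closest analogue of our result. Arjevani and Shamir [6] obtain $\sqrt\kappa$-type round bounds for a structured class of distributed optimization methods. Other bounds concern one-pass algorithms [7, 8] and linear sketches, where Schatten norms of non-even order need nearly quadratic size [9].

With unrestricted interaction, quadratic bounds are known for rank over finite fields [10]. Over the reals, the gap-Hamming problem [11] gives bounds of order $\epsilon^{-2}$, which is at most $p$ in our range. Arunachalam, Girish and Lifshitz [12] prove an $\Omega(\sqrt p)$ bound for the trace of a product of four unitary matrices. We know of no earlier superlinear bound for covariance distances in this range of accuracies.

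### 2.3. On the need for a new argument beyond $p$ bits

As in [12], we expand the acceptance probability of a protocol in characters of a unitary group $U(d)$. The proof in [12] uses the level inequalities of [13], which depend only on the degree $k$ of a representation. For an exterior power, an inequality of this type gives a bound of order $(Ms/d)^k$. This is uninformative once $s>d$.

Lemma 1 below uses antisymmetry to obtain exponential decay up to $s$ of order $kd$. It concerns independent Haar matrices, whose product has an almost deterministic spectral distribution. Lemma 2 transfers it to prescribed spectra. It shows that the acceptance probability after deleting one eigenvalue is nearly a polynomial in that eigenvalue, of degree $O(s/d+\log d)$.

## 3. MAIN RESULTS

### 3.1. Lower bounds

**Theorem 2** (Additive error). *Under Assumption 1, let $\epsilon\ge M/\sqrt p$ and $N_{30\epsilon}(f)\ge M\log p$. Then*
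$$S_\epsilon(f)\ge c\,p\min\Big\{N_{30\epsilon}(f),\frac p{\log p}\Big\}.$$

**Theorem 3** (Multiplicative error). *Let $f\in\{f_{\rm F},f_{\rm B}\}$ and $1\le\alpha\le cp/\log p$. Suppose that, for all $p^{-4}I\preceq C_1,C_2\preceq p^4I$, an $s$-bit protocol achieves*
$$D-1/p\le\hat D\le\alpha D+1/p$$
*with probability at least $2/3$. Then $s\ge c\,p^2/\alpha^2$.*

For fixed $\alpha$, transmitting a whole matrix is therefore optimal up to a factor $\log p$.

Both proofs use protocols on unitary inputs $A$ (site 1) and $B$ (site 2). Let $\mathcal A_s(d)$ be the set of functions $g:U(d)\to[0,1]$ such that some $s$-bit protocol accepts every pair $(A,B)$ with probability $g(BA)$. The decision is counted as part of the transcript.

This class is closed under mixtures and under translations $g\mapsto g(\,\cdot\,\xi)$, since site 1 can replace $A$ by $A\xi$. A restriction $V\mapsto g(V\oplus W)$ belongs to the corresponding class in lower dimension, since the sites can use $A\oplus I$ and $B\oplus W$.

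### 3.2. Protocols and exterior powers

Standard facts on representations of $U(d)$ can be found in [16]. For $j+k\le d$, let $\mathcal H_{j,k}$ be the kernel of the contraction $\sum_i\iota_i\otimes\iota_i$ on $\wedge^j\mathbb C^d\otimes\wedge^k\mathbb C^d$. Here $\iota_i$ is the interior product with the $i$-th basis vector. The restriction $\rho_{j,k}(A)$ of $\wedge^jA\otimes\wedge^k\bar A$ to $\mathcal H_{j,k}$ is irreducible, with signature $(1^j,0,\dots,0,(-1)^k)$. Denote its character by $\chi_{j,k}$. For $j,k\le d/64$,
$$\dim\mathcal H_{j,k}=\binom dj\binom dk-\binom d{j-1}\binom d{k-1}\ge\tfrac12\,64^{j+k}.\tag{1}$$

**Lemma 1.** *There is an absolute constant $M_0$ such that, for $d\ge M_0$, $j,k\le d/64$ and $g\in\mathcal A_s(d)$,*
$$\Big|\int_{U(d)}g\,\overline{\chi_{j,k}}\Big|\le36\cdot16^{-(j+k)}\,2^{M_0s/d}.$$

*Proof.* We first bound high moments of a matrix coefficient. We adapt Borell's isoperimetric argument for Gaussian chaos (see [15, Section 3.2]).

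Take an operator $\Phi$ on $\mathcal H_{j,k}$ with $\|\Phi\|_F=1$, extended by zero. For any $d\times d$ matrix $A$, put $\psi(A)=\operatorname{tr}[\Phi^*(\wedge^jA\otimes\wedge^k\bar A)]$. The Laplace expansion reads
$$\wedge^j(W+H)=\sum_{u=0}^j\ \sum_{|S|=|S'|=u}\det(H_{S,S'})\ \iota_S^*(\wedge^{j-u}W)\iota_{S'}.$$
Thus $\psi(W+H)$ is a sum over $|S|=|S'|=u$ and $|T|=|T'|=v$ of the products $\det H_{S,S'}\,\overline{\det H_{T,T'}}$, with coefficients
$$\operatorname{tr}\big[\Phi_{S,T,S',T'}^*(\wedge^{j-u}W\otimes\wedge^{k-v}\bar W)\big],\qquad \Phi_{S,T,S',T'}=(\iota_S\otimes\iota_T)\Phi(\iota_{S'}\otimes\iota_{T'})^*.$$
Let $q_{u,v}(W)$ be the Euclidean norm of these coefficients for fixed $u,v$.

Interior products commute with the contraction up to sign, so $\Phi_{S,T,S',T'}$ is an operator on $\mathcal H_{j-u,k-v}$ extended by zero. Since $\sum_{|S|=u}\iota_S^*\iota_S=\binom juI$, the squared Frobenius norms of these operators sum to $\binom ju^2\binom kv^2$. For Haar $W$, Schur orthogonality and (1) give
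$$\mathbb E\,q_{u,v}(W)\le\sqrt2\binom ju\binom kv8^{-(j+k-u-v)}.$$
Hence $q=\sum_{u,v}8^{-u-v}q_{u,v}$ has mean at most $\sqrt2\,4^{-(j+k)}$. The closed set $\Omega=\{q\le3\cdot4^{-(j+k)}\}$ therefore has Haar measure at least $1/2$.

The squared $u\times u$ minors of $H$ sum to the $u$-th elementary symmetric function of the eigenvalues of $HH^*$. Therefore
$$\sum_{S,S'}|\det H_{S,S'}|^2\le\frac{\|H\|_F^{2u}}{u!}\le64^{-u}e^{64\|H\|_F^2}.$$
The factor $1/u!$ is the gain from antisymmetry. By Cauchy–Schwarz, $|\psi(W+H)|\le q(W)e^{64\|H\|_F^2}$. If $F(A)$ is the Frobenius distance from $A$ to $\Omega$, it follows that
$$|\psi(A)|\le3\cdot4^{-(j+k)}e^{64F(A)^2}.$$

Every $1$-Lipschitz function on $U(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ [14]. Apply this to $\pm F$ and use $\mathbb P(F=0)\ge1/2$. This gives $\mathbb EF\le M/\sqrt d$, and then $\mathbb E e^{64dF^2/M_0}\le2$ for a suitable $M_0$. With $\beta=d/M_0\ge1$, we obtain $\|\psi\|_{L^\beta}\le6\cdot4^{-(j+k)}$.

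Now take the supremum over $\Phi$. By Hölder's inequality, every measurable $X\subset U(d)$ of measure $|X|$ satisfies
$$\Big\|\int_X\rho_{j,k}\Big\|_F\le6\cdot4^{-(j+k)}|X|^{1-1/\beta}.$$
Since $\chi_{j,k}(BA)=\operatorname{tr}[\rho_{j,k}(B)\rho_{j,k}(A)]$, its integral over a rectangle of measure $\mu$ is at most $36\cdot16^{-(j+k)}\mu^{1-1/\beta}$ in modulus.

For fixed coins, the protocol partitions $U(d)^2$ into at most $2^s$ rectangles. By concavity, their measures satisfy $\sum\mu^{1-1/\beta}\le2^{s/\beta}$. Sum over the accepting rectangles and average over the coins. □

### 3.3. Deleting one eigenvalue

Let $\Delta$ be the Laplacian of $U(d)$ for the Frobenius metric. Write $h_t=e^{t\Delta}h=\mathbb E\,h(\,\cdot\,\xi_t)$, where $\xi_t$ has the heat kernel as its law. We use three elementary facts.

First, $\mathbb E\xi_t=e^{-dt}I$, so
$$\mathbb E\|\xi_t-I\|_F^2\le2d^2t.\tag{2}$$

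Second, a unit left-invariant vector field $X$ commutes with $\Delta$. For bounded real $h$, this gives
$$e^{t\Delta}h^2-h_t^2=2\int_0^te^{u\Delta}|\nabla h_{t-u}|^2du\ge2t\,(Xh_t)^2.\tag{3}$$
Thus $Xe^{t\Delta}$ is convolution with a measure of total variation at most $(2t)^{-1/2}$.

Third, $-\Delta$ acts on the character $\chi_\lambda$ of signature $\lambda$ by the scalar
$$\gamma(\lambda)=\sum_i\lambda_i^2+\sum_{i<i'}(\lambda_i-\lambda_{i'}).$$
Weyl's formula gives $\dim\lambda\le\exp\sum_{i<i'}(\lambda_i-\lambda_{i'})$. At time $t=d$, for large $d$ and $|h|\le1$, we therefore have
$$\Big\|h_d-\int h\Big\|_\infty\le\sum_{\lambda\ne0}(\dim\lambda)^2e^{-d\gamma(\lambda)}\le\sum_{\lambda\in\mathbb Z^d\setminus0}e^{-d\|\lambda\|^2}\le6de^{-d}.\tag{4}$$

Below, a multiset $Z$ of unit complex numbers is identified with a diagonal matrix. We write $Z\setminus x$ for $Z$ with one copy of $x$ removed.

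**Lemma 2.** *Let $M\le d\le m$, let $1\le r\le d/100$ be an integer, and let $s\le r(d-1)/M_0$. Let $g\in\mathcal A_s(m)$ be a class function, and put $\tilde g=g_\sigma$ with $\sigma=2^{-r/2}$. For multisets of size $m-d$, define*
$$G(Z)=\int_{U(d)}\tilde g(V\oplus Z)\,dV.$$
*Then, for every multiset $Z$ of size $m-d+1$, there is $Q_Z(x)=\sum_{|k|\le r}b_kx^k$ such that*
$$|G(Z\setminus x)-Q_Z(x)|\le d^M2^{-r/4}\quad\text{for all }x\in Z.$$

*Proof.* Fix $x\in Z$ and set $h(V)=\tilde g(V\oplus(Z\setminus x))$. This is a class function in $\mathcal A_s(d)$ with mean $G(Z\setminus x)$. By (3), it is $2\cdot2^{r/4}$-Lipschitz in Frobenius norm. For $J,K\in\{r,r+1\}$, define
$$R_{J,K}(\psi)=\sum_{j=0}^J\sum_{k=0}^K(-1)^{j+k}x^{j-k}\int_{U(d-1)}\psi(W\oplus x)\,\overline{\chi_{j,k}(W)}\,dW,$$
and write $R=R_{r,r}$. Then $R(1)=1$ and $|R(\psi)|\le d^2\|\psi\|_\infty$.

The function $h(W\oplus x)=\tilde g(W\oplus Z)$ does not depend on which $x\in Z$ was chosen. Hence $R(h)=Q_Z(x)$ for a single $Q_Z$ of the required form. It remains to compare $R(h)$ with $\int h$.

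*Step 1: the support of $R_{J,K}$.* The branching rule states that
$$\chi_\lambda(W\oplus x)=\sum_\mu x^{|\lambda|-|\mu|}\chi_\mu(W),$$
where $|\lambda|=\sum_i\lambda_i$ and the sum is over signatures with $\lambda_i\ge\mu_i\ge\lambda_{i+1}$. So $R_{J,K}(\chi_\lambda)=x^{|\lambda|}\sum(-1)^{j+k}$, summed over those $j\le J$ and $k\le K$ for which $(1^j,0,\dots,0,(-1)^k)$ interlaces $\lambda$.

Interlacing forces $\lambda_2\le1$, $\lambda_{d-1}\ge-1$, and $\lambda_i=0$ for $J+2\le i\le d-K-1$. The remaining conditions on $j$ and on $k$ are separate. If $\lambda$ has $u$ positive entries, the admissible $j$ form the set $\{u-1,u\}\cap[0,J]$. Their contributions cancel unless $u\in\{0,J+1\}$. Likewise, the number of negative entries must be $0$ or $K+1$.

Consequently, if $R_{J,K}(\chi_\lambda)\ne0$, the set $\{\lambda_i-i\}$ is obtained from $\{-1,\dots,-d\}$ by changing at most the two elements
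$$y_J=-J-1,\qquad z_K=K-d.$$

*Step 2: an exact identity.* Define $\pi_1,\pi_2,\pi_3$ by
$$\prod_{i=1}^d\frac{1+(\lambda_i-i)w}{1-iw}=1+\pi_1(\lambda)w+\pi_2(\lambda)w^2+\pi_3(\lambda)w^3+\cdots.$$
On the support found in Step 1, multiplying this series by $(1+y_Jw)(1+z_Kw)$ gives a polynomial of degree at most two. Its $w^3$ coefficient therefore vanishes.

Let $P_l$ be the operator that multiplies $\chi_\lambda$ by $\pi_l(\lambda)$. We have shown that every smooth class function $\psi$ satisfies
$$R_{J,K}(L_{J,K}\psi)=0,\qquad L_{J,K}=P_3+(y_J+z_K)P_2+y_Jz_KP_1.\tag{5}$$
Direct calculation also gives
$$L_{r,r}-L_{r+1,r}=P_2+z_rP_1,\qquad L_{r,r+1}-L_{r,r}=P_2+y_rP_1,\tag{6}$$
$$-\Delta=P_1^2-2P_2+(d+1)P_1.\tag{7}$$

*Step 3: the size of these operators.* Let $E_{ii'}$ be the complex left-invariant vector fields associated with the matrix units. The Casimir operator $\sum E_{i_1i_2}E_{i_2i_3}\cdots E_{i_li_1}$ acts on $\chi_\lambda$ by a scalar $\omega_l$. With $\omega_0=d$, the Perelomov–Popov formula [17] states that
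$$1-\sum_{l\ge0}\omega_lw^{-l-1}=\prod_{i=1}^d\Big(1-\frac1{w-(\lambda_i+d-i)}\Big).$$
Taking logarithms expresses the first three power sums of the $\lambda_i-i$ as fixed polynomials in $d,\omega_1,\omega_2,\omega_3$. It follows that $P_l$ is a polynomial of degree at most $l$ in the $E_{ii'}$, whose coefficients have total modulus at most $d^M$.

Let $\tau=2^{-r}$, $t\ge\tau$ and $\psi\in\{h_t,P_1h_t\}$. Then $L_{J,K}\psi$ involves at most four derivatives of $h_t$. Split $e^{t\Delta}$ into four equal factors and apply (3) to each derivative. This yields
$$L_{J,K}\psi=\int h(\,\cdot\,\xi)\,d\nu(\xi)$$
for a complex measure $\nu$ of total variation at most $d^M\tau^{-2}=d^M4^r$.

Each function $W\mapsto h((W\oplus x)\xi)$ belongs to $\mathcal A_s(d-1)$. The difference $R_{J,K}-R$ only involves characters with $j+k>r$. Lemma 1 and (5) therefore give
$$|R(L_{J,K}\psi)|\le d^M\,4^r\,16^{-r}\,2^r=d^M2^{-r}.$$
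Since $y_r-z_r\ge1$, (6) gives a bound of the same form for $R(P_1\psi)$ and $R(P_2\psi)$. By (7),
$$|R(\Delta h_t)|\le d^M2^{-r}\qquad(t\ge\tau).\tag{8}$$

*Step 4: integration along the heat flow.* Write
$$R(h)-\int h=R(h-h_\tau)-\int_\tau^dR(\Delta h_t)\,dt+R\Big(h_d-\int h\Big).$$
The first term is at most $d^M2^{r/4}2^{-r/2}$, by (2) and the Lipschitz bound. The other two are bounded by (8) and (4). □

### 3.4. Proofs of Theorems 2 and 3

**From unitary matrices to covariances.** Let $m=\lfloor p/4\rfloor$. Given $A,B\in U(m)$, the sites form the Hermitian involutions
$$H_1=\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\qquad H_2=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},\tag{9}$$
viewed as real symmetric matrices of size $4m$. They take $C_a=e^{\ell H_a}$ with $\ell=\frac12\log\kappa$, padded to size $p$ by an identity block. Before padding,
$$C_1^{-1}C_2+C_2^{-1}C_1=2\cosh^2\!\ell\ I-\sinh^2\!\ell\ (H_1H_2+H_2H_1).$$
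If $BA$ has eigenvalues $e^{\imath\theta_i}$, then $H_1H_2+H_2H_1$ has eigenvalues $2\cos\theta_i$, each repeated four times. Define $\varphi$ by
$$\varphi(\theta)=f(t),\qquad t+t^{-1}=2+4\sinh^2\!\ell\,\sin^2(\theta/2).\tag{10}$$
Up to the known constant $(1-4m/p)f(1)$, the distance equals
$$\Psi(BA)=\frac4p\sum_{i=1}^m\varphi(\theta_i).$$

Under Assumption 1, $\varphi$ is $p^{21}$-Lipschitz, because $|dt/d\theta|\le\kappa^{3/2}$. By symmetrization, $\mathcal E_N(f)$ equals the uniform distance $\mathcal E_N(\varphi)$ from $\varphi$ to the trigonometric polynomials of degree at most $N$.

Two further observations serve both proofs.

(a) Given a protocol estimating $\Psi$, let the sites first replace $(A,B)$ by $(WAU^*,UBW^*)$, with shared independent Haar matrices $U,W$. Let them then announce whether the estimate exceeds a fixed threshold. The acceptance probability is a class function $g\in\mathcal A_{s+1}(m)$, and the accuracy guarantee is unchanged.

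(b) Passing from $g$ to $\tilde g$ amounts to replacing $V=BA$ by $V\xi_\sigma$. Suppose that $\varphi$ is $p^{21}$-Lipschitz and $r\ge M\log p$. By (2) and the Hoffman–Wielandt inequality, this changes $\Psi$ by at most $p^{-2}$ with probability $1-o(1)$. Also, the error in Lemma 2 is then at most $p^{-3}$.

Theorem 2 follows from the next statement with $r=\min\{N_{30\epsilon}(f)-1,\lfloor cp/\log p\rfloor\}$.

**Proposition 1.** *Let $\varphi$ be a real, $2\pi$-periodic, $p^{21}$-Lipschitz function with $|\varphi|\le1$. Let $\epsilon\ge M/\sqrt p$, and suppose that $\mathcal E_r(\varphi)>30\epsilon$ for an integer $M\log p\le r\le cp/\log p$. Estimating $\Psi(BA)$ within $\epsilon$, with probability $2/3$ on every input, requires at least $cpr$ bits.*

*Proof.* By the alternation theorem, there are $2r+2$ points $x_i$ on the circle and probability vectors $w^+,w^-$ such that
$$\sum_i(w_i^+-w_i^-)x_i^k=0\quad(|k|\le r),\qquad\sum_i(w_i^+-w_i^-)\varphi(\arg x_i)=2\mathcal E_r(\varphi).\tag{11}$$
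Put $T=\lfloor m/10\rfloor$ and $w_i=w_i^++w_i^-$. Let $Z^0$ contain $\lceil2Tw_i+4\log p\rceil$ copies of each $x_i$. Then $4T\le|Z^0|\le m/2$. Set $d=m-|Z^0|+T$, so that $m/2\le d\le m$. Suppose that a protocol exists with $s+1\le r(d-1)/M_0$.

For $0\le t\le T$, draw $t$ points from $w^+$ and $T-t$ points from $w^-$, independently. Delete them from $Z^0$ to obtain $Z_t$. If this is impossible, let $Z_t$ be a fixed multiset of size $m-d$.

The number $X_i$ of draws of $x_i$ satisfies $\mathbb Ee^{X_i}\le e^{2Tw_i}$. By Markov's inequality and a union bound, a copy of every $x_i$ survives with probability at least $1-p^{-3}$.

Couple $Z_t$ and $Z_{t+1}$ so that they share $T-1$ draws. Let $Z$ be what remains after these draws. When $Z$ contains every $x_i$, Lemma 2, observation (b) and (11) give
$$\Big|\sum_i(w_i^+-w_i^-)G(Z\setminus x_i)\Big|\le2p^{-3}.$$
Summing over $t$, we obtain, for any threshold in (a),
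$$|\mathbb EG(Z_T)-\mathbb EG(Z_0)|\le3Tp^{-3}=o(1).\tag{12}$$

Now let $V$ be Haar on $U(d)$. Outside the exceptional event, $\frac p4\Psi(V\oplus Z_t)$ is a constant, plus a linear statistic of $V$, minus the sum of $\varphi$ over the draws. The linear statistic has variance $\sum_k\min\{|k|,d\}|\hat\varphi_k|^2\le d$ [18]. The resulting expression for $\Psi$ has variance at most $16(d+T)/p^2\le5/p$. By (11), its means at $t=0$ and $t=T$ differ by
$$8T\mathcal E_r(\varphi)/p>5\epsilon.$$

By Chebyshev's inequality and (b), the estimate lies within $2\epsilon+p^{-2}$ of the relevant mean with probability at least $0.65$. Place the threshold halfway between the means. The two acceptance probabilities then differ by at least $0.3$, contradicting (12). □

*Proof of Theorem 3.* Take $\kappa=p^8$ in (10). Divide $f$ by its maximum, which exceeds one, and let $\delta=p^{-3}$. Then $0\le\varphi\le1$ and $\varphi(0)=0$. The root $t\ge1$ of (10) at $\theta=\delta$ is of order $p^2$. Hence $\varphi(\delta)$ tends to $1/16$ for $f_{\rm F}$ and to $1/4$ for $f_{\rm B}$. In both cases $\varphi(\delta)\ge1/25$ for large $p$.

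Set
$$d=\lfloor m/(200\alpha)\rfloor,\qquad r=\lfloor d/100\rfloor,\qquad T=m-d-(2r+1)\ge m/2.$$
The restriction on $\alpha$ ensures $r\ge M\log p$. Suppose that $s+1\le r(d-1)/M_0$.

Let $Z_t$ consist of the $(2r+1)$-th roots of unity, $t$ copies of $e^{\imath\delta}$ and $T-t$ further copies of $1$. For $t<T$, apply Lemma 2 to $Z=Z_t\cup\{e^{\imath\delta}\}$. Since $0\le G\le1$, we have $|Q_Z|\le2$ at the roots of unity. By the discrete Parseval identity, the coefficients of $Q_Z$ have Euclidean norm at most $2$.

As $Z_t=Z\setminus e^{\imath\delta}$ and $Z_{t+1}=Z\setminus1$, it follows that
$$|G(Z_{t+1})-G(Z_t)|\le2p^{-3}+2\delta r\sqrt{2r+1}.$$
Therefore $|G(Z_T)-G(Z_0)|=O(p^{-1/2})$.

On the other hand, include the perturbation (b). With probability $1-o(1)$, we have $\alpha\Psi\le8\alpha d/p\le1/100$ at $t=0$, and $\Psi\ge1/51$ at $t=T$. The threshold $1/70$ then gives $G(Z_T)-G(Z_0)\ge1/3-o(1)$, a contradiction. Hence $s\ge crd\ge cp^2/\alpha^2$. □

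## 4. APPLICATIONS

### 4.1. Application to the usual distances

The degrees can be estimated by a standard Fourier argument. Suppose that $\varphi=a_0-\sum_{k\ge1}a_k\cos k\theta$, with summable $a_k\ge0$. Then, for $N\ge1$,
$$\tfrac14\sum_{k\ge2N}a_k\le\mathcal E_N(\varphi)\le\sum_{k>N}a_k.\tag{13}$$
The upper bound is truncation. For the lower bound, use the de la Vallée-Poussin operator. It has norm at most $3$ and multipliers in $[0,1]$, equal to $1$ up to frequency $N$ and to $0$ from $2N$ on. Its error at $\theta=0$ is at most $4\mathcal E_N(\varphi)$ and at least $\sum_{k\ge2N}a_k$.

**Corollary 1** (Fisher and Bhattacharyya). *Let $f\in\{f_{\rm F},f_{\rm B}\}$, $2\le\kappa\le p^8$ and $M\log^2\kappa/\sqrt p\le\epsilon\le c$. If $K=\sqrt\kappa\log(1/\epsilon)\ge M\log p$, then*
$$c\,p\min\{K,p/\log p\}\le S_\epsilon(f)\le Mp\min\{K,p\}\log p.$$

*Proof.* Apply Theorems 1 and 2 to $f/\log^2\kappa$. It suffices to show that $N_\epsilon(f)\asymp\sqrt\kappa\log(1/\epsilon)$ for $\epsilon\le c$.

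Put $y=\sinh^2\ell\in[\kappa/16,\kappa/4]$. For $0<v\le1$, define $\beta_v$ by $\sinh(\beta_v/2)=(vy)^{-1/2}$. Then
$$\Lambda_v(\theta):=\log\big(1+vy\sin^2(\theta/2)\big)=2\sum_{k\ge1}\frac{e^{-k\beta_v}}k(1-\cos k\theta).$$
The functions (10) are
$$\varphi_{\rm B}=\tfrac14\Lambda_1,\qquad\varphi_{\rm F}=\int_0^1\Lambda_{4u(1-u)}\frac{du}{u(1-u)}.$$
The second identity follows by differentiating in $\log t$ and using the factorization $1+u(1-u)(t+t^{-1}-2)=(1-u+ut)(1-u+u/t)$. So (13) applies to both functions.

For $v\ge3/4$, we have $\beta_v\asymp\kappa^{-1/2}$. Keeping only these $v$ and the terms $2N\le k\le4N$ gives $\mathcal E_N\ge ce^{-MN/\sqrt\kappa}$.

Conversely, let $N\ge\sqrt\kappa$. Then $e^{N\beta_v/2}\ge N\sinh(\beta_v/2)\ge v^{-1/2}$, and so
$$\sum_{k>N}\frac{e^{-k\beta_v}}k\le\frac{e^{-N\beta_v}}{N\beta_v}\le M\sqrt v\,e^{-cN/\sqrt\kappa}.$$
The factor $\sqrt v$ makes the integral over $u$ finite. Thus $\mathcal E_N\le Me^{-cN/\sqrt\kappa}$. □

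For small fixed $\epsilon$ and $M\log^2p\le\kappa\le p^8$, the cost is therefore $p\min\{\sqrt\kappa,p\}$ up to logarithmic factors. The corollary also covers bounded spectra, as assumed in [1]. For fixed $\kappa$ and $\epsilon=p^{-\eta}$, with $\eta<1/2$ and $\eta\sqrt\kappa\ge M$, at least $c\,\eta\sqrt\kappa\,p\log p$ bits are needed for large $p$.

We now turn to singular matrices and the normalized squared Wasserstein distance
$$D_{\rm W}=\frac1p\Big(\operatorname{tr}C_1+\operatorname{tr}C_2-2\sum_i\sqrt{\lambda_i(C_1C_2)}\Big).$$

**Corollary 2** (Wasserstein). *Let $M/\sqrt p\le\epsilon\le c/\log p$. Estimating $D_{\rm W}$ within $\epsilon$, with probability $2/3$ for all $0\preceq C_a\preceq I$, costs between $cp/\epsilon$ and $Mp\log p/\epsilon$ bits. The lower bound already holds for orthogonal projections of rank at most $p/2$.*

*Proof.* Apply (13) to
$$|\sin(\theta/2)|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos k\theta}{4k^2-1}.$$
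Its best approximation error at degree $N$ is of order $1/N$.

Take $C_a=(I+H_a)/2$ in (9), padded with zeros. The ranges of these projections have complex overlap matrix $(I+BA)/2$, whose singular values are $|\cos(\theta_i/2)|$. Thus $D_{\rm W}=\Psi(BA)$ with $\varphi=1-|\cos(\theta/2)|$. Proposition 1 applies with $r=\lfloor c/\epsilon\rfloor$.

For the upper bound, substitute $t=\sin^2(\theta/2)$. This shows that degree $M/\epsilon$ approximates $\sqrt t$ on $[0,1]$ within $\epsilon/10$. Run the method of Theorem 1 with $H=2C_1^{1/2}C_2C_1^{1/2}-I$, and send $\operatorname{tr}C_2$ separately. □

These projections are sample covariance matrices of at most $p/2$ vectors. The bound therefore also applies to evaluating the plug-in distance on worst-case data with $n_1,n_2<p$.

### 4.2. Application to dimensionality reduction

Kernel methods, such as the kernel PCA of [1], require many pairwise distances. It is tempting to store a short summary of each data set and compute the distances from these summaries. Sending a summary is a protocol, so all the bounds above apply.

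For example, suppose that each site reveals random projections of its matrix, of size $k\times k$ and with $b$ bits per entry. Suppose that it does so $L$ times, possibly adaptively. Under the conditions of Theorem 3, an $\alpha$-approximation of the squared Fisher distance requires $Lk^2b\ge cp^2/\alpha^2$, whatever regularization or bias correction is used.

## 5. CONCLUDING REMARKS

In the range of Theorem 2, a high polynomial degree reflects information that must pass between the two data sets. The rapid variation of $\log^2$ near zero makes this degree large. For condition numbers of $p^8$, a constant-factor approximation of the Fisher distance already costs nearly as much as sending a matrix.

These are bounds on communication. They do not exclude statistical gains from other approximating families once all the data are pooled. We have not closed the logarithmic gap with Theorem 1, and our method does not address degrees below order $\log p$.
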